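\documentclass{svproc}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\tot}{sum}
\DeclareMathOperator{\All}{All}
\DeclareMathOperator{\One}{One}
\DeclareMathOperator{\Two}{Two}
\newcommand{\eps}{\varepsilon}
\newcommand{\cv}[1]{\langle #1 \rangle}
\newtheorem{hypo}{Hypothesis}
\allowdisplaybreaks

\begin{document}
\mainmatter

\title{Conditionally Tight Error Exponents of Subset Coresets for $(k,\ell)$-Median Clustering under the Fr\'echet Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error Exponents of Coresets under the Fr\'echet Distance}
\institute{}
\maketitle

\begin{abstract}
We study how the size of an efficiently computable $\eps$-coreset for $(k,\ell)$-median clustering of polygonal curves depends on the failure probability $\delta$. Our coresets are weighted subsets of the input. The sample of Buchin and Rohde contains a term $\Theta(k\eps^{-2}\log(1/\delta))$, although the size of the smallest coreset has nothing to do with $\delta$. For fixed $k$, with $\ell$ part of the input, we determine the best coefficient of $\ln(1/\delta)$ attainable in polynomial time, under a complexity hypothesis. We give an explicit function $\eps^\ast$ such that $\ln(1/\delta)/R$ curves, plus an overhead independent of $\delta$, suffice for every fixed $\eps>\eps^\ast(R)$. This part is unconditional and holds in all metric spaces whose balls have bounded VC dimension. For $\eps<\eps^\ast(R)$ no polynomial-time algorithm achieves this size, even for one center and curves on the line. This part assumes that the ranges of lists of small Boolean formulas are hard to refute nondeterministically, which follows from the corresponding hardness of random $K$-SAT. The resulting coefficient is $(2/3+o(1))\eps^{-2}$ for small $\eps$, and it is zero exactly for $\eps\ge4/5$. Under a second hypothesis, on the $\kappa$-XOR problem, we obtain the same lower bound against any fixed polynomial running time, for planar curves and suitable constants $k$ and $\ell$.
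\end{abstract}

\section{Introduction}

A coreset replaces a large data set by a small weighted one on which every solution has about the same cost. The smallest known coresets for clustering are random samples, and a sample can be bad. This usually goes unnoticed, since the guarantee concerns all solutions at once and no efficient test for it is known. The standard protection is to sample more: failure probability $\delta$ is paid for with a term proportional to $\log(1/\delta)$ in the size.

We examine this price for $(k,\ell)$-median clustering. The input consists of $n$ polygonal curves in $\mathbb{R}^d$ with at most $m$ vertices each. A solution consists of $k$ center curves with at most $\ell$ vertices each, and its cost is the sum of the Fr\'echet distances from the input curves to their nearest centers. Buchin and Rohde~\cite[Algorithm 2]{BR} obtain an $\eps$-coreset with probability $1-\delta$ by sampling
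\[
O\bigl(k^2\log^2(k)\,d^2\ell^2\eps^{-2}\log(d\ell m)\log(kn)\;+\;k\eps^{-2}\log(1/\delta)\bigr)
\]
input curves. Later work has reduced the first summand considerably. The second one looks like a mere artifact of sampling. No instance can force it, because an algorithm with unlimited time can search for a small coreset and never fail.

In this work we show that, under a complexity hypothesis, polynomial-time algorithms need a term of order $\eps^{-2}\log(1/\delta)$, and we find its exact coefficient.

\subsection{Related Work}

Driemel et al.~\cite{DKS} introduced $(k,\ell)$-clustering. Buchin and Rohde~\cite{BR} derived their coresets from sensitivity sampling~\cite{LS,FL} and a bound on the VC dimension of Fr\'echet balls; see also Nath~\cite{Nath}. Braverman et al.~\cite{BCJ} removed the dependence on $n$. Cohen-Addad et al.~\cite{CDRSS} reached size $\tilde O(kd\ell\eps^{-2}\log m)$ with constant success probability, and Munteanu et al.~\cite{MRSS} addressed the dependence on $d$. For several other metrics, the framework of~\cite{CSS21} has a $\log(1/\delta)$ term without the factor $k$.

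Lower bounds such as those of~\cite{CLSS} concern the existence of coresets and so cannot involve $\delta$. Query lower bounds, such as that of~\cite{CKP}, concern algorithms that see only part of the input. Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS23} pointed out the $\log(1/\delta)$ term in the known randomized constructions. They gave deterministic constructions with running time exponential in $k$ and asked for Las Vegas constructions. Verifying a coreset is coNP-hard for very small $\eps$~\cite{SS}, and Ghazi et al.~\cite{GGK} proved hardness of computing differentially private coresets. We know of no published lower bound in terms of $\delta$ for general polynomial-time algorithms that read the whole input.

Our hypotheses are in the style of Rudich's demi-bits~\cite{Rudich}. Following Ilango et al.~\cite{ILW}, hardness against nondeterministic adversaries was used by Chen and Li~\cite{CL} and by Ren et al.~\cite{RWZ} to rule out deterministic algorithms for range avoidance. From this line of work we take the idea that an overly reliable construction yields short proofs. On the geometric side, Abboud and Bringmann~\cite{AB} encoded Boolean formulas in the Fr\'echet distance, and Buchin, Ophelders and Speckmann~\cite{BOS} encoded orthogonal vectors on the line with a gap of $3$. Our disjunction gadget adapts the idea of their skip gadgets so that it can be nested.

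\subsection{Our Contributions}

Throughout, coresets are subsets of the input with positive weights, as are those computed in~\cite{BR}. An algorithm has \emph{accuracy} $\eps$, \emph{rate} $R$ and \emph{overhead} $v$ if, given an input and any $\delta\in\{1/2,1/4,\dots\}$, it returns with probability at least $1-\delta$ an $\eps$-coreset of size at most
\[
\ln(1/\delta)/R+v .
\]
The overhead may depend on the parameters of the input, but not on $\delta$. Thus $R$ is an error exponent: each further curve divides the failure probability by $e^R$.

For $p,q\in[0,1]$ let $\KL(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. For $R>0$ define
\[
\theta_+=\max_{\KL(q\|p)\le R}\frac{1+2q}{1+2p},\qquad
\theta_-=\min_{\KL(q\|p)\le R}\frac{1+2q}{1+2p},\qquad
\eps^\ast(R)=\frac{\theta_+-\theta_-}{\theta_++\theta_-},
\]
where both $p$ and $q$ vary. This function turns out to be the boundary between what is possible and what is not.

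\begin{theorem}\label{thm:upper}
Fix $k\in\mathbb{N}$, $R>0$ and $\eps\in(\eps^\ast(R),1)$. For $(k,\ell)$-median clustering under the Fr\'echet distance there is an algorithm with accuracy $\eps$, rate $R$ and overhead $O(d\ell\log(\ell m)\log^2 n)$ that uses a number of arithmetic operations polynomial in $n,m,d,\ell$ and $\log(1/\delta)$.
\end{theorem}

The hidden constant and the degree of the polynomial depend on $k$, $R$ and $\eps$, and are very large. The purpose of \cref{thm:upper} is to match the lower bound, whose hypothesis we state next.

A \emph{generator} is a map $G$ from a finite set to $\{0,1\}^N$. A \emph{refuter} for a class of generators is a nondeterministic circuit that reads a description of $G$ and a string $y\in\{0,1\}^N$. For every $G$ in the class it must reject all $y$ in the range of $G$, and it may reject at most $2^{N/2}$ strings in total. A \emph{formula generator of order $a$} is a map $z\mapsto(g_1(z),\dots,g_N(z))$ on $\{0,1\}^a$, where each $g_i$ is a formula over $\wedge,\vee,\neg$ with at most $a$ leaves.

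\begin{hypo}\label{hyp:formula}
There is no integer $C\ge2$ such that, for all large $a$, the formula generators of order $a$ with $N=a^C$ have a refuter of size $a^{O(1)}$.
\end{hypo}

If Hypothesis~\ref{hyp:formula} fails, then for one fixed $C$ and every $K$, polynomial-size nondeterministic circuits certify the unsatisfiability of almost all $K$-CNFs with $a$ variables and $a^{C+1}$ clauses (\cref{prop:sat}). The known certificates need $a^{\Omega(K)}$ clauses~\cite{FKO,GKM}.

\begin{theorem}\label{thm:lower}
Assume Hypothesis~\ref{hyp:formula}. Fix $k,d,c\in\mathbb{N}$, $R>0$ and $\eps\in(0,\eps^\ast(R))$. For $(k,\ell)$-median clustering under the Fr\'echet distance in $\mathbb{R}^d$, no algorithm with running time polynomial in the input length, $\ell$ and $\log(1/\delta)$ has accuracy $\eps$, rate $R$ and overhead $O((\ell m)^c\,n^{1-1/c})$.
\end{theorem}

We have $\eps^\ast(R)\sim\sqrt{2R/3}$ for $R\to0$, and $\eps^\ast(R)$ tends to $4/5$ from below for $R\to\infty$ (\cref{lem:function}). So, under Hypothesis~\ref{hyp:formula}, the best possible confidence term is
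\[
\bigl(\tfrac23+o(1)\bigr)\,\eps^{-2}\ln(1/\delta)\qquad(\eps\to0)
\]
for every fixed $k$. For $\eps\ge4/5$ every positive coefficient is attainable, and for $\eps<4/5$ the coefficient is bounded away from zero. An algorithm that never fails, and whose output size is within the overhead, has every rate. Hence \cref{thm:lower} also excludes such algorithms for $\eps<4/5$.

\cref{thm:lower} treats $\ell$ as part of the input. In~\cite{BR} the parameters $k$ and $\ell$ are constants, and the exponent of the running time does not depend on them. To cover this setting we use a second hypothesis, which is less studied. A \emph{$\kappa$-XOR generator of order $M$} consists of $\kappa$ lists of $M$ vectors in $\mathbb{F}_2^N$, where $N=\lceil\sqrt M\rceil$. It maps a choice of one vector per list to their sum.

\begin{hypo}\label{hyp:xor}
For every $C$ there is a $\kappa$ such that the $\kappa$-XOR generators of order $M$ do not have refuters of size $O(M^C)$ for all large $M$.
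\end{hypo}

\begin{theorem}\label{thm:constant}
Assume Hypothesis~\ref{hyp:xor}. Fix $R>0$ and $\eps\in(0,\eps^\ast(R))$. For every $c$ there are constants $k$ and $\ell$ such that no algorithm for $(k,\ell)$-median clustering of planar curves has accuracy $\eps$, rate $R$, overhead $\log^{O(1)}(nm)$ and running time $O((L+\log(1/\delta))^c)$ on inputs of length $L$.
\end{theorem}

The two sides meet for the following reason. Every input splits into few parts such that, for any solution, the distances within a part vary by a factor of at most $3$, up to small errors. Conversely, curves can hide a center whose distances are exactly $1$ and $3$, in a pattern that an efficient algorithm cannot rule out.

\subsection{Organization}

\cref{sec:metric} treats general metric spaces. It contains the algorithm and an unconditional matching lower bound for algorithms that see only the distances between inputs. In \cref{sec:frechet} we turn to curves and prove \cref{thm:upper,thm:lower}. In \cref{sec:constant} we prove \cref{thm:constant}.

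\section{Error Exponents for Generalized $k$-Median Clustering in Metric Spaces}
\label{sec:metric}

We use the setting of~\cite{BR}. Let $(X,\rho)$ be a metric space and $Y,Z\subseteq X$. The input is a set $T\subseteq Y$ of $n\ge2$ elements, and a solution is a set $C\subseteq Z$ of $k$ elements. We write $[n]=\{1,\dots,n\}$, $\rho(x,C)=\min_{c\in C}\rho(x,c)$ and $\cost(T,C)=\sum_{x\in T}\rho(x,C)$.

\begin{definition}
A set $S\subseteq T$ with weights $w\colon S\to\mathbb{R}_{>0}$ is an $\eps$-coreset if $\lvert\sum_{x\in S}w(x)\rho(x,C)-\cost(T,C)\rvert\le\eps\cost(T,C)$ for every solution $C$.
\end{definition}

A set family \emph{shatters} a set $I$ if every subset of $I$ is the intersection of $I$ with a member of the family. Its \emph{VC dimension} is the largest size of a shattered set. By the Sauer--Shelah lemma~\cite{Sauer}, a family of VC dimension at most $D$ on $n$ elements has at most $(n+1)^D$ members. We let $\mathcal{D}\ge1$ be a known upper bound on the VC dimension of the open balls $\{y\in Y\mid\rho(y,z)<r\}$ with $z\in Z$.

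We first record the behavior of $\eps^\ast$. The extrema $\theta_\pm$ exist because $\KL$ is lower semicontinuous, and $1/3\le\theta_-\le1\le\theta_+\le3$.

\begin{lemma}\label{lem:function}
The function $\eps^\ast$ is nondecreasing and smaller than $4/5$. It tends to $4/5$ for $R\to\infty$, and $\eps^\ast(R)=(1+o(1))\sqrt{2R/3}$ for $R\to0$.
\end{lemma}
\begin{proof}
The value $\eps^\ast$ increases with $\theta_+/\theta_-$, which is nondecreasing in $R$. The ratios $3$ and $1/3$ occur only for $\{p,q\}=\{0,1\}$, where $\KL$ is infinite, and they are approached in $(0,1)^2$, where it is finite. This gives the claims about $4/5$.

For $p\in\{0,1\}$, finite divergence forces $q=p$. Otherwise Taylor's theorem gives $\KL(q\|p)=(q-p)^2/(2\xi(1-\xi))$ for some $\xi$ between $p$ and $q$. Hence
\[
\Bigl\lvert\frac{1+2q}{1+2p}-1\Bigr\rvert=\sqrt{2\KL(q\|p)}\cdot\frac{2\sqrt{\xi(1-\xi)}}{1+2p},
\]
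and $\lvert\xi-p\rvert\le\sqrt{R/2}$ if $\KL(q\|p)\le R$. The function $2\sqrt{p(1-p)}/(1+2p)$ takes its maximum $1/\sqrt3$ at $p=1/4$. So $\theta_\pm=1\pm(1+o(1))\sqrt{2R/3}$.
\qed\end{proof}

\subsection{Stratification}

We begin with a Ramsey-type statement. In the following graphs every vertex is adjacent to itself.

\begin{definition}
A non-empty vertex set $V$ is $\gamma$-linked if for all $A,B\subseteq V$ of size at least $\gamma\lvert V\rvert$ some vertex of $A$ is adjacent to some vertex of $B$. It is $\gamma$-spread if every clique in $V$ has at most $\gamma\lvert V\rvert$ vertices.
\end{definition}

The search step in the next proof is dependent random choice, cf.~\cite{FS}.

\begin{lemma}\label{lem:ramsey}
For fixed $\gamma\in(0,1)$ and $L\in\mathbb{N}$ there are $h>0$ and a deterministic polynomial-time algorithm for the following task. Given $L$ graphs on the same $n$ vertices, find a set $V$ of at least $hn$ vertices and, for each graph, a correct label stating either that $V$ is $\gamma$-linked or that $V$ is $\gamma$-spread.
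\end{lemma}
\begin{proof}
First let $L=1$. Put $t=\lceil2/\gamma\rceil$, $h=\gamma^t/(2t)$, $q=\lceil4/h\rceil$ and $b=\lfloor hn\rfloor$. If $b=0$, return a single vertex, which is linked. Otherwise $b\ge hn/2\ge2n/q$.

Let $U_0$ be the set of all vertices. For $i=0,\dots,t-1$ we try all tuples $Q\in U_i^q$. Let $B$ consist of the vertices of $U_i$ adjacent to no entry of $Q$, and let $A$ consist of the vertices of $U_i$ with at most $2n/q$ neighbors in $B$. If some tuple gives $\lvert A\rvert\ge\gamma\lvert U_i\rvert/2$ and $\lvert B\rvert\ge\gamma\lvert U_i\rvert$, we set $A_i=A$ and $U_{i+1}=B$. If none does, we return $U_i$, which has at least $\gamma^in$ vertices, as linked.

To justify this label, suppose that $A^\ast,B^\ast\subseteq U_i$ have size at least $\gamma\lvert U_i\rvert$ and no adjacent pair. Draw the entries of $Q$ independently and uniformly from $A^\ast$. Then $B\supseteq B^\ast$. If $p_y$ is the fraction of $A^\ast$ adjacent to $y$, the expected number of adjacent pairs in $A^\ast\times B$ is
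\[
\lvert A^\ast\rvert\sum_{y\in U_i}p_y(1-p_y)^q\le\lvert A^\ast\rvert\,n/q .
\]
For a tuple that does not exceed this bound, at least half of $A^\ast$ lies in $A$. That tuple would have succeeded.

If all $t$ steps succeed, then $\lvert A_i\rvert\ge\gamma^tn/2\ge tb$ for all $i$. Choose disjoint sets $A_i'\subseteq A_i$ of size $b$ and return their union $V$, of size $tb\ge hn$, as spread. Indeed, take a clique in $V$, the least $i$ such that it meets $A'_i$, and a clique vertex $x\in A_i'$. The clique vertices outside $A_i'$ are neighbors of $x$ in $U_{i+1}$. So the clique has at most $b+2n/q\le2b\le\gamma\lvert V\rvert$ vertices.

For $L>1$, let $h'$ be the constant for $\gamma$ and $L-1$ graphs. Apply the case of one graph to the last graph with parameter $\gamma h'$, and treat the other graphs inside the resulting set. The final set keeps at least an $h'$ fraction of it, so the label of the last graph is correct with parameter $\gamma$.
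\qed\end{proof}

We apply this to the rings of Chen~\cite{Chen}. We call the parts of the resulting partition \emph{strata}. A number attached to each stratum is also viewed as a function on $T$.

\begin{lemma}\label{lem:strata}
Fix $k$ and $\eta,\gamma\in(0,1)$ with $1/\eta\in\mathbb{N}$, and let $n>k$. From the distances within $T$ one can compute, deterministically and in polynomial time, a partition of $T$ into $O(\log n)$ strata $V$ with radii $r_V>0$ and widths $\mu_V\in[\eta r_V,2r_V]$ such that the following holds. Let $\Psi=\sum_V\lvert V\rvert r_V$, let $C$ be any solution and let $f=\rho(\cdot,C)$. Then $\Psi\le6\cost(T,C)$, and there are numbers $t_V$ such that
\begin{enumerate}
\item $t_V\ge(\mu_V-\eta r_V)/2$ and $\lvert f-t_V\rvert\le2r_V$ on $V$, and
\item the set $J=\bigcup_V\{x\in V\mid f(x)\notin[t_V,t_V+\mu_V]\}$ satisfies $\sum_{x\in J}r(x)\le\gamma\Psi$.
\end{enumerate}
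\end{lemma}
\begin{proof}
Find the $k$-subset $\hat C\subseteq T$ of least cost $\Delta>0$ by enumeration. Replacing each center of $C$ by its nearest input at most doubles the cost, so $\Delta\le2\cost(T,C)$. Let $r(x)$ be the least number $2^i\Delta/n$, with integer $i\ge0$, that is at least $\rho(x,\hat C)$. A \emph{ring} consists of the inputs with the same nearest element of $\hat C$, ties broken arbitrarily, and the same value $r$. There are $O(\log n)$ rings, each of diameter at most $2r$. Since $r(x)\le\Delta/n+2\rho(x,\hat C)$, we have $\Psi\le3\Delta\le6\cost(T,C)$.

Fix a ring $P$ with value $r$, and put $\gamma_0=\gamma/(k+3)$. For $j\in[2/\eta]$ let $G_j$ join the elements of $P$ at distance at most $j\eta r$. Apply \cref{lem:ramsey} with parameter $\gamma_0$ to these graphs, remove the returned set as a stratum, and repeat until at most $\gamma_0\lvert P\rvert$ elements remain. This takes $O(1)$ rounds. All strata of $P$ get radius $r$. The last graph is complete, so we may always label it linked. A removed set $V$ gets width $\mu_V=j\eta r$, where $j$ is the least index labeled linked. The remainder, if non-empty, is a stratum of width $\eta r$. For it we let $t_V$ be the minimum of $f$ on $V$, which satisfies the first property.

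Now consider a removed set $V$. Apply linkedness to the $\lceil\gamma_0\lvert V\rvert\rceil$ elements with the smallest values of $f$ and to equally many with the largest values. We obtain $x$ in the first set and $x'$ in the second with $f(x')\le f(x)+\rho(x,x')\le f(x)+\mu_V$. Hence at most $2\gamma_0\lvert V\rvert$ elements have a value outside $[f(x),f(x)+\mu_V]$.

Next we count the elements with $f<(j-1)\eta r/2$. If $j=1$ there are none. Otherwise those with the same nearest center in $C$ form a clique of $G_{j-1}$, in which $V$ is spread. So there are at most $k\gamma_0\lvert V\rvert$ of them.

Put $t_V=\max\{f(x),(j-1)\eta r/2\}$. The first property holds because $\lvert f-f(x)\rvert\le2r$ on $V$, $f\ge0$ and $(j-1)\eta r/2\le r$. Moreover $\lvert J\cap V\rvert\le(k+2)\gamma_0\lvert V\rvert$. Including the remainder, $\lvert J\cap P\rvert\le\gamma\lvert P\rvert$, which gives the second property.
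\qed\end{proof}

\subsection{Coresets by Stratified Sampling}

We use two standard bounds~\cite{Hoeffding} for independent random variables in $[0,1]$. If the average $q$ of $s$ such variables has mean $p$, then
\begin{equation}\label{eq:hoeffding}
\Pr[\KL(q\|p)>R]\le2e^{-Rs}.
\end{equation}
If their sum has mean at most $u$, then it exceeds $x\ge u$ with probability at most $(eu/x)^x$.

Fix $k$, $R$ and $\eps\in(\eps^\ast(R),1)$. Choose $\eta<(\eps-\eps^\ast(R))/216$ with $1/\eta\in\mathbb{N}$, and put $\gamma=\eta\exp(-1-2R/\eta^2)$ and $\lambda=2/(\theta_++\theta_-)\le3/2$.

\begin{algorithm}[H]
\caption{Coresets of Rate $R$}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Stratified-Coreset}{$T,\delta$}
\If{$n\le k$} \Return $T$ with unit weights \EndIf
\State compute the strata of \cref{lem:strata}; let $\sigma$ be their number
\State $W\gets\sum_V\lvert V\rvert\mu_V$, \quad $\mathcal{N}\gets(n+1)^{\mathcal{D}k\sigma(1/\eta+2)}$
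\State $s\gets\lceil\ln(4\mathcal{N}/\delta)/R+\sigma/\eta\rceil$
\For{each stratum $V$}
\State draw $s_V=\lceil s\lvert V\rvert\mu_V/W\rceil$ elements of $V$ uniformly and independently
\State give each of them weight $\lambda\lvert V\rvert/s_V$
\EndFor
\State \Return the drawn elements, adding the weights of repeated ones
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:metricupper}
For fixed $k$, $R>0$ and $\eps\in(\eps^\ast(R),1)$, \cref{alg:main} has accuracy $\eps$, rate $R$ and overhead $O(\mathcal{D}\log^2n)$. It uses only the distances within $T$, and its running time is polynomial in $n$, $\mathcal{D}$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
The number $s'$ of draws satisfies $s\le s'\le s+\sigma\le(1+\eta)s$. This gives the size and, with \cref{lem:strata}, the running time.

For a function $g$ on $T$ let $\tot(g)=\sum_{x\in T}g(x)$, and let $\est(g)$ be the sum of $(\lvert V\rvert/s_V)g(x)$ over all draws $x$, where $V$ is the stratum of $x$. Then $\est(g)$ has mean $\tot(g)$, and the two are equal if $g$ is constant on each stratum. Note that $W\le2\Psi$ and $(\lvert V\rvert/s_V)\mu_V\le W/s$.

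Fix a solution $C$, with $f$, $t$ and $J$ as in \cref{lem:strata}. Let $\varphi=\eta\lfloor(f-t)/(\eta\mu)\rfloor$ outside $J$ and $\varphi=0$ on $J$. Then $0\le\varphi\le1$ and
\begin{equation}\label{eq:model}
\lvert f-t-\mu\varphi\rvert\le2\eta r+2r\mathbf{1}_J .
\end{equation}
Within a stratum, the pair $(\varphi,J)$ is determined by $1/\eta+2$ sublevel sets of $f$. As $T$ is finite, each sublevel set is the trace of a union of $k$ open balls. By the Sauer--Shelah lemma, at most $\mathcal{N}$ pairs $(\varphi,J)$ arise from all solutions together.

Put $W'=Ws'/s$, $p=\tot(\mu\varphi)/W'$ and $q=\est(\mu\varphi)/W'$. Then $q$ is an average of $s'$ independent variables in $[0,1]$ and has mean $p$. By \eqref{eq:hoeffding}, we have $\KL(q\|p)\le R$ except with probability $2e^{-Rs}$.

The variable $\est(r\mathbf{1}_J)$ has mean at most $\gamma\Psi$, and each draw contributes at most $W/(\eta s)\le2\Psi/(\eta s)$ to it. Hence it exceeds $\eta\Psi$ with probability at most $(e\gamma/\eta)^{\eta^2s/2}=e^{-Rs}$.

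Both events depend only on $(\varphi,J)$. So with probability at least $1-3\mathcal{N}e^{-Rs}\ge1-3\delta/4$, all solutions satisfy $\KL(q\|p)\le R$ and $\est(r\mathbf{1}_J)\le\eta\Psi$. We assume this from now on.

Since $W'\le W+2\eta\Psi$, we have
\[
\est(t)=\tot(t)\ge(W-\eta\Psi)/2\ge W'/2-2\eta\Psi .
\]
Let $b=\max\{\tot(t),W'/2\}$, which is within $2\eta\Psi$ of $\tot(t)$. By \eqref{eq:model} and $\gamma\le\eta$, both
\[
\lvert\tot(f)-(b+W'p)\rvert\quad\text{and}\quad\lvert\est(f)-(b+W'q)\rvert
\]
are at most $6\eta\Psi\le36\eta\tot(f)$. Because $b\ge W'/2$, the ratio $(b+W'q)/(b+W'p)$ lies between $1$ and $(1+2q)/(1+2p)$, and hence in $[\theta_-,\theta_+]$. With $\theta_+\le3$ we obtain
\[
(\theta_--144\eta)\tot(f)\le\est(f)\le(\theta_++144\eta)\tot(f).
\]
The weighted cost of the output is $\lambda\est(f)$. As $\lambda\theta_\pm=1\pm\eps^\ast(R)$, its relative error is at most $\eps^\ast(R)+216\eta<\eps$.
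\qed\end{proof}

\subsection{A Matching Lower Bound}

We now consider a center at distance $1+2y_i$ from the $i$th input.

\begin{definition}
A string $y\in\{0,1\}^n$ defeats a set $S\subseteq[n]$ with weights $w$ if
\[
\Bigl\lvert\sum_{i\in S}w_i(1+2y_i)-\sum_{i\in[n]}(1+2y_i)\Bigr\rvert>\eps\sum_{i\in[n]}(1+2y_i).
\]
\end{definition}

The next lemma uses the classical change of measure from large deviation theory. It holds for arbitrary positive weights.

\begin{lemma}\label{lem:tilt}
Let $0<\eps<\eps^\ast(R)$. There are $R_0\in(0,R)$ and $\Lambda\in\mathbb{N}$ such that for all large $s$ and $n=\Lambda s$ there is a distribution $\nu$ on $\{0,1\}^n$ with the following property. Every weighted subset of $[n]$ of size at most $s$ is defeated by $y\sim\nu$ with probability at least $e^{-R_0s}$.
\end{lemma}
\begin{proof}
The assumption says that $\theta_+/\theta_->(1+\eps)/(1-\eps)$. Take pairs $(p,q)$ attaining $\theta_+$ and $\theta_-$ and move them slightly towards $(1/2,1/2)$. Since $\KL$ is jointly convex, we obtain $(p_1,q_1),(p_2,q_2)\in(0,1)^2$ with divergences at most some $R_1<R$. For a small enough move and a small enough $\zeta>0$, the numbers
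\[
\theta_1=\frac{1+2q_1-2\zeta}{1+2p_1+2\zeta},\qquad\theta_2=\frac{1+2q_2+2\zeta}{1+2p_2-2\zeta}
\]
are positive and still satisfy $\theta_1/\theta_2>(1+\eps)/(1-\eps)$. Fix $R_1<R_2<R_0<R$ and $\Lambda=\lceil2/\zeta\rceil$. The distribution $\nu$ picks $j\in\{1,2\}$ uniformly and then sets each bit to $1$ independently with probability $p_j$.

The empty set is always defeated. Given any other $(S,w)$, pad $S$ to size $s$ with elements of weight zero, and let $\alpha n$ be the total weight. Then $\alpha\theta_1>1+\eps$ or $\alpha\theta_2<1-\eps$.

In the first case, let $\nu'$ be the product distribution with bias $q_1$ on $S$ and $p_1$ elsewhere. Consider the following events under $\nu'$.
\begin{itemize}
\item The $w$-weighted average of $y$ on $S$ is at least $q_1-\zeta$. This average lies in $[0,1]$ and has mean $q_1$, so the probability is at least $\zeta$.
\item The average of $y$ on $[n]$ is at most $p_1+\zeta$. Its mean is at most $p_1+\zeta/2$, so the probability is $1-O(1/s)$ by Chebyshev's inequality.
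\item The likelihood ratio of $\nu'$ to the product distribution of bias $p_1$ is at most $e^{R_2s}$. Its logarithm is a sum of $s$ bounded independent variables of mean $\KL(q_1\|p_1)\le R_1$, so the probability is $1-O(1/s)$.
\end{itemize}
The error terms do not depend on $(S,w)$. For large $s$, all three events hold with $\nu'$-probability at least $\zeta/2$, and hence with $\nu$-probability at least $(\zeta/4)e^{-R_2s}\ge e^{-R_0s}$. When they hold, the weighted sum is at least $\alpha\theta_1>1+\eps$ times the true sum.

In the second case we use $(p_2,q_2)$, with the events that the weighted average is at most $q_2+\zeta$ and the overall average is at least $p_2-\zeta$. The ratio of the sums is then at most $\alpha\theta_2<1-\eps$.
\qed\end{proof}

In all our lower bounds we let $\delta_s$ be the largest power of two that is at most $e^{-R_0s}/2$. Since $R_0<R$,
\begin{equation}\label{eq:size}
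\ln(1/\delta_s)/R+o(s)\le s\qquad\text{for large }s.
\end{equation}

\begin{theorem}\label{thm:metriclower}
Fix $k$, $R>0$ and $\eps\in(0,\eps^\ast(R))$. No algorithm for generalized $k$-median clustering that sees only the distances within $T$ has accuracy $\eps$, rate $R$ and overhead $o(n)$ on all spaces with $\mathcal{D}=1$, whatever its running time.
\end{theorem}
\begin{proof}
Let $Y=T$ consist of $n=\Lambda s$ points at mutual distance $2$. For $y\in\{0,1\}^n$, let $Z$ consist of one point at distance $1+2y_i$ from the $i$th input, and of $k-1$ points at distance $3$ from all other points. This is a metric. Its balls form a chain on $Y$, so $\mathcal{D}=1$. Run the algorithm with $\delta_s$. Its output distribution does not depend on $y$. By \eqref{eq:size} it fails if the output has more than $s$ elements or is defeated by $y$. By \cref{lem:tilt}, for some $y$ this has probability at least $2\delta_s$.
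\qed\end{proof}

\section{Error Exponents for $(k,\ell)$-Median Clustering under the Fr\'echet Distance}
\label{sec:frechet}

We write $\cv{v_1,\dots,v_m}$ for the polygonal curve that visits the vertices $v_1,\dots,v_m\in\mathbb{R}^d$ in this order. As usual for curves on the line, consecutive vertices may be collinear.

\begin{definition}
A matching of curves $P,Q\colon[0,1]\to\mathbb{R}^d$ is a pair of continuous nondecreasing surjections $\alpha,\beta\colon[0,1]\to[0,1]$. Its width is $\max_t\lVert P(\alpha(t))-Q(\beta(t))\rVert$. The Fr\'echet distance $d_F(P,Q)$ is the infimum of the widths of all matchings.
\end{definition}

We identify curves at distance zero, so repeating a vertex does not change a curve. The $(k,\ell)$-median problem is the case of \cref{sec:metric} in which $\rho=d_F$, and $Y$ and $Z$ consist of the curves with at most $m$ and $\ell$ vertices, where $m,\ell\ge2$.

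\begin{proof}[of \cref{thm:upper}]
The balls have VC dimension $O(d\ell\log(\ell m))$~\cite{BD,CH}, and the distances within $T$ can be computed in polynomial time~\cite{AG}. Now apply \cref{thm:metricupper}.
\qed\end{proof}

The lower bounds concern randomized Turing machines with rational inputs and outputs. For rational curves on the line, where we prove \cref{thm:lower}, \cref{thm:upper} holds in this model too. All distances are then rational, and the proof of \cref{thm:metricupper} leaves room to round $\lambda$ and to simulate the draws up to total variation distance $\delta/4$.

\subsection{From Coresets to Refuters}

In \cref{thm:metriclower} the string $y$ is hidden by the model. An algorithm that reads the curves has full information, and only few strings $y$ belong to actual centers. We show that beating the rate would nevertheless supply, for almost every string, a short proof that it does not belong to a center.

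We use the set lower bound protocol of Goldwasser and Sipser~\cite{GS}. After amplifying it and fixing its coins, it reads as follows.

\begin{theorem}[\cite{GS}]\label{thm:gs}
For every Boolean circuit $\Gamma(x,\omega)$ and every $\delta>0$ there is a nondeterministic circuit of size polynomial in that of $\Gamma$ that accepts $x$ if $\Pr_\omega[\Gamma(x,\omega)=1]\ge2\delta$ and rejects $x$ if this probability is at most $\delta$.
\end{theorem}

\begin{definition}
Distinct curves $\tau_1,\dots,\tau_N$ form a $(k,\ell)$-realization of a generator $G$ if for every $y$ in the range of $G$ there is a set $C$ of $k$ curves with at most $\ell$ vertices each, such that $\min_{c\in C}d_F(\tau_i,c)=1+2y_i$ for all $i\in[N]$.
\end{definition}

From now on $\eps<\eps^\ast(R)$. By increasing $\eps$ slightly we may assume that it is rational.

\begin{lemma}\label{lem:reduction}
Let $s$ be large, $n=\Lambda s$ and $(N+1)^n\le2^{N/2}$. Consider a class of generators with $N$ outputs and descriptions of length at most $t$, for which $(k,\ell)$-realizations can be computed in time $t\ge N$. Suppose that an algorithm, given any $n$ curves of such a realization, runs in time $t$ and returns an $\eps$-coreset of size at most $s$ with probability at least $1-\delta_s$. Then the class has a refuter of size $O(t^{c_1})$, where $c_1$ is an absolute constant.
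\end{lemma}
\begin{proof}
Let $G$ be a generator, $y\in\{0,1\}^N$ and $I\subseteq[N]$ with $\lvert I\rvert=n$. Run the algorithm on $\{\tau_i\mid i\in I\}$. Call the run \emph{bad for $y$} if its output is not a weighted subset of size at most $s$, or is defeated by the restriction $y|_I$. Given $G$, $y$, $I$ and the coins, this can be decided in time polynomial in $t$. Let $\pi(G,y,I)$ be the probability of a bad run. The refuter guesses $I$ and applies \cref{thm:gs}. Thus it accepts if $\pi(G,y,I)\ge2\delta_s$ for some $I$, and rejects if $\pi(G,y,I)\le\delta_s$ for all $I$.

If $y$ is in the range of $G$, then $y|_I$ does not defeat any $\eps$-coreset. So $\pi(G,y,I)\le\delta_s$ for all $I$, and $y$ is rejected.

Now fix $G$ and view the rejected strings as a family $\mathcal{B}$ of subsets of $[N]$. Suppose that $\mathcal{B}$ shatters a set $I$ of size $n$. The value $\pi(G,y,I)$ depends on $y$ only through $y|_I$, and the algorithm does not see $y$. By \cref{lem:tilt}, its average over $y|_I\sim\nu$ is at least $2\delta_s$. Hence some pattern on $I$ forces acceptance. But this pattern is the restriction of a member of $\mathcal{B}$, a contradiction. So $\mathcal{B}$ has VC dimension less than $n$, and $\lvert\mathcal{B}\rvert\le(N+1)^n\le2^{N/2}$.
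\qed\end{proof}

\subsection{Evaluating Formulas on the Line}

It remains to realize formula generators. To obtain the exact function $\eps^\ast$ we need the distances $1$ and $3$, so the gap must survive any nesting of gates.

All curves in this subsection lie in $\mathbb{R}$. We write $PQ$ for the concatenation of vertex lists, $P+7$ for a translate, and $P^{[j]}$ for the pointwise image $\max\{P-j,0\}$. We use three immediate facts:
\begin{align}
d_F(PQ,P'Q')&\le\max\{d_F(P,P'),d_F(Q,Q')\},\label{eq:concat}\\
d_F(P^{[j]},Q^{[j]})&\le d_F(P,Q),\label{eq:clip}\\
d_F(P^{[j]},P^{[j+1]})&\le1.\label{eq:step}
\end{align}
A \emph{loop} is a curve with nonnegative integer vertices that starts and ends at $0$. The \emph{hump} over a loop $P$ is $H(P)=\cv0(P+7)\cv0$.

\begin{lemma}\label{lem:hump}
Let $Q=\cv{v_0}B_1\cv{v_1}\cdots B_r\cv{v_r}$, where each $v_j$ is $0$ or $1$, and each $B_j$ starts and ends at $7$ and never goes below $3$. Let $I_0,\dots,I_r$ be the maximal parameter intervals on which $Q<3$, in order. If $P$ is a loop and a subcurve $Q'$ of $Q$ satisfies $d_F(H(P),Q')<3$, then for some $j$ the curve $Q'$ starts in $I_{j-1}$ and ends in $I_j$, and $d_F(P,B_j^{[7]})<3$.
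\end{lemma}
\begin{proof}
Fix a matching of width less than $3$. Both ends of $Q'$ are below $3$, so it starts in some $I_i$ and ends in some $I_j$. As $H(P)$ reaches $7$, we have $i<j$. Suppose that $j\ge i+2$. Then $Q'$ contains $B_{i+1}\cv{v_{i+1}}B_{i+2}$. The vertex $v_{i+1}$ is matched to a point of $H(P)$ below $4$, which lies on the first or the last edge. Accordingly, all of $B_{i+1}$ or all of $B_{i+2}$ is matched to points below $4$. Both contain the value $7$, a contradiction. So $j=i+1$. Now $H(P)^{[7]}=P$ and $(Q')^{[7]}=B_j^{[7]}$, and \eqref{eq:clip} finishes the proof.
\qed\end{proof}

For conjunctions we use the loop $\All(P_1,\dots,P_r)=H(P_1)\cdots H(P_r)$.

\begin{lemma}\label{lem:and}
For loops $P_i,Q_i$, the distance between $\All(P_1,\dots,P_r)$ and $\All(Q_1,\dots,Q_r)$ is at most $\max_id_F(P_i,Q_i)$. If it is less than $3$, then $d_F(P_i,Q_i)<3$ for all $i$.
\end{lemma}
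\begin{proof}
The first claim follows from \eqref{eq:concat}. For the second, a matching of width less than $3$ cuts $\All(Q_1,\dots,Q_r)$ into $r$ consecutive subcurves, one for each $H(P_i)$. Apply \cref{lem:hump} with $B_j=Q_j+7$. The first subcurve starts in $I_0$, so by induction the $i$th runs from $I_{i-1}$ to $I_i$, and $d_F(P_i,Q_i)<3$.
\qed\end{proof}

For a disjunction, a loop $P$ must be able to choose between loops $Q_1$ and $Q_2$. The unused one is absorbed by a loop $U$ that is close to both. This displaces a chain of ever flatter copies of $U$, which ends in a single point.

Given a loop $U$, let $\beta$ be the least even integer with $\beta\ge\max\{8,3+\max U\}$. For $j\ge2$ put
\[
E_j=\cv{\min\{j,7\}}\,(U^{[j-2]}+7),\qquad E'_j=(U^{[j-2]}+7)\,\cv{\min\{j,7\}}.
\]
By \eqref{eq:concat} and \eqref{eq:step}, $d_F(E_j,E_{j+1})\le1$ and $d_F(E'_j,E'_{j+1})\le1$. For $j\ge\beta-1$ both curves equal $\cv7$. We define the loops
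\begin{align*}
\One_U(P)&=\cv0\,E_\beta\cdots E_4E_2\;H(P)\;E'_2E'_4\cdots E'_\beta\,\cv0,\\
\Two_U(Q_1,Q_2)&=\cv0\,E_{\beta+1}\cdots E_5E_3\;\cv1(Q_1+7)\cv1(Q_2+7)\cv1\;E'_3E'_5\cdots E'_{\beta+1}\,\cv0 .
\end{align*}

\begin{lemma}\label{lem:or}
Let $P,Q_1,Q_2,U$ be loops with $d_F(U,Q_1)\le1$ and $d_F(U,Q_2)\le1$, and let $D=d_F(\One_U(P),\Two_U(Q_1,Q_2))$. If $d_F(P,Q_i)\le1$ for some $i$, then $D\le1$. If $D<3$, then $d_F(P,Q_i)<3$ for some $i$.
\end{lemma}
\begin{proof}
Suppose that $d_F(P,Q_1)\le1$. Between the outer vertices $\cv0$ we pair, in order,
\begin{itemize}
\item $E_j$ with $E_{j+1}$ for $j=\beta,\dots,4,2$,
\item $H(P)$ with $\cv1(Q_1+7)\cv1$,
\item $E'_2=(U+7)\cv2$ with $(Q_2+7)\cv1$, and
\item $E'_j$ with $E'_{j-1}$ for $j=4,6,\dots,\beta$.
\end{itemize}
The remaining piece $E'_{\beta+1}=\cv7$ only repeats the preceding vertex. Each pair has distance at most $1$, so $D\le1$ by \eqref{eq:concat}. The case of $Q_2$ is symmetric.

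Now let $D<3$. The curve $\Two_U(Q_1,Q_2)$ has the form of \cref{lem:hump} with $r=4$, where $B_1=E_{\beta+1}\cdots E_3$, $B_2=Q_1+7$, $B_3=Q_2+7$ and $B_4=E'_3\cdots E'_{\beta+1}$. Consider the subcurve matched to $H(P)$. It does not start in $I_0$, since $\One_U(P)$ visits $7$ before $H(P)$ and this point cannot be matched within $I_0$. Likewise it does not end in $I_4$. So \cref{lem:hump} applies with $j\in\{2,3\}$.
\qed\end{proof}

\begin{theorem}\label{thm:formula}
There is a constant $c_0$ such that, for every formula generator of order $a\ge2$, one can compute in polynomial time a $(1,a^{c_0})$-realization by curves on the line with at most $a^{c_0}$ vertices.
\end{theorem}
\begin{proof}
By Spira's theorem~\cite{Spira}, a formula with at most $a$ leaves can be converted in polynomial time into an equivalent one of depth $O(\log a)$. We push negations to the leaves, express constants by $z_1$ and $\neg z_1$, and duplicate subformulas. In this way every $\neg g_i$ becomes a complete binary tree $F_i$ of a common height $h^\ast=O(\log a)$, with literals at height $0$, conjunctions at odd heights and disjunctions at positive even heights. We regard such a tree $F$ as a monotone function of the vector $x\in\{0,1\}^{2a}$ of values of the literals. Note that $F(\mathbf1)=1$ for the all-ones vector.

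We construct loops $P_h(x)$, and loops $Q_F$ for the trees $F$ of height $h$, such that for all $x\in\{0,1\}^{2a}$
\begin{equation}\label{eq:invariant}
F(x)=1\Rightarrow d_F(P_h(x),Q_F)\le1,\qquad F(x)=0\Rightarrow d_F(P_h(x),Q_F)\ge3 .
\end{equation}
Let $P_0(x)=\All(\cv{0,3-2x_1,0},\dots,\cv{0,3-2x_{2a},0})$. If $F$ is the $j$th literal, let $Q_F$ be the loop $\All(\cdots)$ with $2a$ arguments, of which the $j$th is $\cv0$ and the others are $\cv{0,2,0}$. The $j$th arguments have distance $3-2x_j$, and all other pairs have distance $1$. So \cref{lem:and} gives \eqref{eq:invariant}.

For odd $h$ and $F=F'\wedge F''$ let
\[
P_h(x)=\All(P_{h-1}(x),P_{h-1}(x)),\qquad Q_F=\All(Q_{F'},Q_{F''}).
\]
For even $h>0$ and $F=F'\vee F''$ let $U=P_{h-1}(\mathbf1)$ and
\[
P_h(x)=\One_U(P_{h-1}(x)),\qquad Q_F=\Two_U(Q_{F'},Q_{F''}).
\]
By induction $U$ is within distance $1$ of $Q_{F'}$ and $Q_{F''}$, so \cref{lem:and,lem:or} preserve \eqref{eq:invariant}. Furthermore $d_F(P_h(x),P_h(\mathbf1))\le2$ by \eqref{eq:concat} and induction. By the triangle inequality, the distance in the second case of \eqref{eq:invariant} is exactly $3$.

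To count vertices, let $\Phi(\cv{v_1,\dots,v_r})=\sum_i\lvert2^{v_{i+1}}-2^{v_i}\rvert$. After deleting consecutive repetitions, a loop $P$ has at most $\Phi(P)$ edges. We have $\Phi(P+7)=2^7\Phi(P)$ and $\Phi(P^{[j]})\le2^{-j}\Phi(P)$. Therefore all copies of $U$ in one gadget contribute $O(\Phi(U))$ together. The other new edges of positive length are incident to one of $O(1)$ vertices below $7$, and they contribute $O(1)$. So the largest value of $\Phi$ is $O(a)$ at height $0$ and grows by a constant factor per level. At height $h^\ast$ it is $a^{O(1)}$. All coordinates are $O(\log a)$, and the construction takes polynomial time.

Finally let $\tau_i=\cv{-1,0,-i/N}\,Q_{F_i}$. These curves are distinct. For $z\in\{0,1\}^a$ with literal values $x$, let $c=P_{h^\ast}(x)$. We claim that $d_F(\tau_i,c)=\max\{1,d_F(Q_{F_i},c)\}$. The upper bound is \eqref{eq:concat}, as the prefix is within distance $1$ of $\cv0$. The lower bound follows from the starting points and from \eqref{eq:clip} with $j=0$. Hence $d_F(\tau_i,c)=1+2g_i(z)$.
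\qed\end{proof}

\begin{proof}[of \cref{thm:lower}]
Suppose that such an algorithm exists. Place the curves of \cref{thm:formula} on a coordinate axis of $\mathbb{R}^d$ and set $\ell=a^{c_0}$. Adding $k-1$ distant centers shows that they form a $(k,\ell)$-realization. Choose an integer $C>2c^2c_0+1$, and put $s=a^{C-1}$, $n=\Lambda s$ and $N=a^C$. For large $a$ we have $(N+1)^n\le2^{N/2}$. The overhead on $n$ of the curves is $O(a^{2cc_0}s^{1-1/c})=o(s)$. By \eqref{eq:size}, the algorithm with parameter $\delta_s$ returns an $\eps$-coreset of size at most $s$ with probability at least $1-\delta_s$. It runs in time $a^{O(1)}$. So \cref{lem:reduction} gives refuters of size $a^{O(1)}$, contrary to Hypothesis~\ref{hyp:formula}.
\qed\end{proof}

\subsection{Relation to Random Satisfiability}

We now derive Hypothesis~\ref{hyp:formula} from the nondeterministic hardness of refuting CNFs with independent, uniformly random clauses. The argument follows a reduction of Daniely and Shalev-Shwartz~\cite{DS}.

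\begin{proposition}\label{prop:sat}
If Hypothesis~\ref{hyp:formula} fails with constant $C$, then for every $K\ge3$ there are polynomial-size nondeterministic circuits that accept a random $K$-CNF with $a$ variables and $a^{C+1}$ clauses with probability $1-o(1)$, and accept no satisfiable one.
\end{proposition}
\begin{proof}
Let $N=a^C$ and $t=\lceil2^K\ln(3N)\rceil$. For large $a$ we have $Kt\le a$. Split the first $Nt$ clauses into $N$ conjunctions of $t$ clauses. Draw $y\in\{0,1\}^N$ uniformly. Let $g_i$ be the $i$th conjunction if $y_i=1$, and a fresh conjunction of $t$ random clauses otherwise. Run the refuter on $G=(g_1,\dots,g_N)$ and $y$.

If $z$ satisfies the CNF, then $G(z)=y$ with probability at least $1-N(1-2^{-K})^t\ge2/3$, and in this case the refuter rejects. If the CNF is random, then $G$ and $y$ are independent, so the refuter accepts with probability at least $1-2^{-N/2}$. By Markov's inequality, all but an $o(1)$ fraction of the CNFs are accepted with probability at least $2/3$. Take the majority of polynomially many runs and fix coins that work for all CNFs of these two kinds. Since majority is monotone, the result is a nondeterministic circuit.
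\qed\end{proof}

\section{Centers of Constant Complexity}
\label{sec:constant}

A center with constantly many vertices can still select among many positions along a long input curve. In the plane this suffices to realize $\kappa$-XOR generators.

\begin{lemma}\label{lem:xor}
Fix $\kappa$. For every $\kappa$-XOR generator of order $M$ one can compute a $(2^{\kappa-1},3\kappa+2)$-realization by planar curves with $O(M)$ vertices. The running time is polynomial in $M$, with an exponent independent of $\kappa$.
\end{lemma}
\begin{proof}
Consider the triples $(u,j,v)$, where $u\in\{0,1\}^\kappa$ has even parity, $j\in[\kappa]$ and $v\in[M]$. We number them from $1$ to $p_{\max}=2^{\kappa-1}\kappa M$ and call them positions. For $i\in[N]$ and a position $p=(u,j,v)$, let $b_{ip}=1$ if bit $i$ of the $v$th vector in list $j$ equals $u_j$, and $b_{ip}=-1$ otherwise. The curve $\tau_i$ starts at $(0,1)$, visits $(10p-4,b_{ip})$ and $(10p+4,b_{ip})$ for $p=1,\dots,p_{\max}$, and ends at $(10p_{\max}+10,i/N)$. These curves are distinct.

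Let $z\in[M]^\kappa$ select one vector from each list, and let $y$ be their sum. For each $u$ of even parity, the center $c_u$ runs along the horizontal axis from $(0,0)$ to $(10p_{\max}+10,0)$. At each of the $\kappa$ positions $p=(u,j,z_j)$ it makes a detour through $(10p-1,0)$, $(10p,2)$ and $(10p+1,0)$.

The starting points give $d_F(\tau_i,c_u)\ge1$. Matching points with equal first coordinate has width at most $3$, and width at most $1$ if $b_{ip}=1$ at all $\kappa$ detours. If $b_{ip}=-1$ at some detour, then $(10p,2)$ has distance at least $3$ from all of $\tau_i$. So $d_F(\tau_i,c_u)$ is $1$ if the $i$th bits of the selected vectors form the string $u$, and $3$ otherwise. Such a $u$ exists exactly if $y_i=0$. Hence $\min_ud_F(\tau_i,c_u)=1+2y_i$.
\qed\end{proof}

\begin{proof}[of \cref{thm:constant}]
Suppose that, for some $c$, such an algorithm exists for all constants $k$ and $\ell$. Fix $\kappa$, and use \cref{lem:xor} with $k=2^{\kappa-1}$ and $\ell=3\kappa+2$. Put $s=\lceil M^{1/4}\rceil$ and $n=\Lambda s$. For large $M$ we have $(N+1)^n\le2^{N/2}$, and the overhead is $\log^{O(1)}M=o(s)$. By \eqref{eq:size}, \cref{lem:reduction} applies with $t=O(M^{c'})$, where $c'$ depends only on $c$. We obtain refuters of size $O(M^{c'c_1})$ for every $\kappa$, contrary to Hypothesis~\ref{hyp:xor}.
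\qed\end{proof}

\section{Conclusion}

Under Hypothesis~\ref{hyp:formula}, and with $\ell$ part of the input, the term $k\eps^{-2}\log(1/\delta)$ in the coresets of Buchin and Rohde can be lowered in polynomial time to $(2/3+o(1))\eps^{-2}\ln(1/\delta)$ and no further. The function $\eps^\ast$ gives the corresponding answer for every accuracy.

Our lower bounds apply to weighted subsets of the input. The definition in~\cite{BR} also admits other curves, and we do not know the best rate for such coresets. It is also open whether the hypotheses can be replaced by a worst-case assumption such as $\mathrm{NP}\not\subseteq\mathrm{coNP}/\mathrm{poly}$. Finally, \cref{lem:ramsey} makes our algorithm impractical, and it would be interesting to approach the optimal rate in near-linear time and with moderate overhead.

\end{document}
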